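\documentclass{article}
\usepackage{fullpage, amsmath, amsthm, amssymb}

\newcommand{\Dist}{\mathcal{D}}
\newcommand{\Xs}{\mathcal{X}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Hyp}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rS}{\mathbf{S}}
\newcommand{\rI}{\mathbf{I}}
\newcommand{\rJ}{\mathbf{J}}
\newcommand{\rY}{\mathbf{Y}}
\newcommand{\rB}{\mathbf{B}}
\newcommand{\rV}{\mathbf{V}}
\newcommand{\rU}{\mathbf{U}}
\newcommand{\rT}{\mathbf{T}}
\newcommand{\rP}{\mathbf{P}}
\newcommand{\rQ}{\mathbf{Q}}
\newcommand{\rx}{\mathbf{x}}
\newcommand{\rf}{\mathbf{f}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Bagging Pays a Factor $e$ for Confidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Larsen (2023) proved that bagging an arbitrary empirical risk minimizer is an optimal PAC learner in the realizable setting. From $m$ samples, it learns a class of VC-dimension $d$ to error $a(d+\ln(1/\delta))/m$ with probability $1-\delta$. His proof gives $a \approx 10^{21}$, and he suggested that the true constant is small.

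We determine the best possible coefficient of $\ln(1/\delta)/m$ in such a guarantee. For bootstrap samples of the usual size $m$ it is $e$, the reciprocal of the out-of-bag fraction, and for size $\lambda m$ it is $e^\lambda$. The lower bound holds on one class of VC-dimension $2$, for every empirical risk minimizer and every number of bootstrap samples. The matching upper bound holds for all classes. It uses reverse hypercontractivity to replace independent bootstrap samples by nearly identical ones. We also show that $a=400$ suffices for the usual size, and that no $\lambda$ allows $a<3$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
In realizable PAC learning (Valiant~\cite{valiant}), labels are assigned by an unknown concept $c:\Xs\to\{-1,1\}$ from a known class $\Hyp$ of VC-dimension $d\geq1$. The learner sees a training set $\rS$ of $m$ samples $(\rx_i,c(\rx_i))$, with the $\rx_i$ drawn independently from an unknown distribution $\Dist$. Its hypothesis $h$ is judged by the error $\Loss_\Dist(h)=\Pr_{\rx\sim\Dist}[h(\rx)\neq c(\rx)]$. The smallest error that can be guaranteed with probability $1-\delta$ is $\Theta((d+\ln(1/\delta))/m)$. The lower bound is classic~\cite{behw,ehkv}, and the upper bound was proved by Hanneke~\cite{hanneke}, following Simon~\cite{simon}. \emph{Empirical risk minimization} (ERM), which returns some concept in $\Hyp$ that agrees with the training set, can miss this rate by a logarithmic factor~\cite{ao,bhmz}.

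Larsen~\cite{larsen} showed that the logarithm is removed by Breiman's \emph{bagging}~\cite{breiman}. Bagging draws $t$ bootstrap samples, or \emph{bags}, each made of $n$ uniform draws with replacement from $\rS$. It runs ERM on each bag and returns the majority vote $\rf$. For $0.02m\leq n\leq m$ and $t\geq18\ln(2m/\delta)$, Larsen's theorem says that with probability at least $1-\delta$,
\begin{equation}
\label{eq:larsen}
\Loss_\Dist(\rf)\leq a\cdot\frac{d+\ln(1/\delta)}{m}.
\end{equation}
Only the constant in this error bound can be improved. Tracing the proof gives $a\approx1.5\cdot10^{21}$. Larsen ends his paper by suggesting that the true constants are good and that a different proof is needed to find them.

Later work has simplified optimal PAC learning considerably. A vote of one-inclusion predictors achieves the optimal rate with a small explicit constant~\cite{acsz}. A vote of three ERMs on disjoint samples is optimal in expectation~\cite{ahlz}, and Rawal and Zhivotovskiy~\cite{rz} proved it optimal with high probability, with the constant $10^7$. Montasser~\cite{montasser} and Hanneke and Shaeiri~\cite{hs} gave leave-one-out analyses of bagging. The latter bound the number of leave-one-out errors by $60d$ for a variant that keeps each sample with probability $1/2$. These upper bounds do not identify a leading constant for bagging, and we know of no earlier lower bound separating its constants from those of the best learner.

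\paragraph{Our Contribution.}
We find the exact constant in the confidence term. Throughout, fix $\lambda>0$ and put
\[
n=\lceil\lambda m\rceil,\qquad \alpha=e^{-\lambda}.
\]
Thus $\alpha$ is the limiting \emph{out-of-bag} fraction, the fraction of the training set that one bag leaves out. Breiman's choice is $\lambda=1$. Our first result is a lower bound that no choice of ERM or of $t$ can avoid.

\begin{theorem}
\label{thm:lower}
There is a class $\Hyp$ of VC-dimension $2$ with the following property. For every $\lambda>0$ and $M\geq8/(1-\alpha)$ there is an $m_0$ such that, for every $m\geq m_0$, every $t\geq1$ and every ERM algorithm, some $c\in\Hyp$ and some distribution $\Dist$ give
\[
\Pr\left[\Loss_\Dist(\rf)\geq M/m\right]\geq\frac1{200}\exp\left(-(\alpha-\alpha^t)M\right).
\]
\end{theorem}

Our second result shows that for large $t$, this example has the worst possible exponent.

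\begin{theorem}
\label{thm:upper}
For all $\lambda,\eps>0$ there is a constant $C$ such that the following holds for every class $\Hyp$ of VC-dimension $d$, every $c\in\Hyp$, every distribution $\Dist$, every ERM algorithm and every $m$. If $t\geq C$ and $M\geq Cd$, then
\[
\Pr\left[\Loss_\Dist(\rf)\geq M/m\right]\leq\exp\left(-(\alpha-\eps)M\right).
\]
\end{theorem}

Solving for $M$ in Theorem~\ref{thm:upper}, and taking $\delta=e^{-\alpha M}/400$ with $M$ large in Theorem~\ref{thm:lower}, gives the two halves of the next statement.

\begin{corollary}
\label{cor:main}
For all $\lambda,\eps>0$ there is a constant $C$ such that, for every $0<\delta<1$, bagging with $t\geq C$ bags satisfies
\[
\Loss_\Dist(\rf)\leq\frac{Cd+(e^\lambda+\eps)\ln(1/\delta)}{m}
\]
with probability at least $1-\delta$. With $e^\lambda-\eps$ in place of $e^\lambda+\eps$, the guarantee is false for every $C$, however the ERM algorithm and the number of bags are chosen.
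\end{corollary}

No learner has a coefficient below $1$, since a point of mass $M/m$ goes unseen with probability about $e^{-M}$~\cite{behw}. Corollary~\ref{cor:main} shows that $1$ is approached by bagging with small $\lambda$, so standard bagging loses a factor of exactly $e$. In the worst case, the whole ensemble has the confidence that a validation set of $\alpha m$ samples would provide. In particular, larger bags make the coefficient worse.

Small bags have a cost too, which appears in the term $d/m$. Our last result gives explicit bounds on the single constant $a$ in~\eqref{eq:larsen}.

\begin{theorem}
\label{thm:explicit}
Consider the guarantee~\eqref{eq:larsen} for all classes, concepts, distributions and ERM algorithms, all $m$ and $\delta$, and all $t\geq18\ln(2m/\delta)$.
\begin{enumerate}
\item For $\lambda=1$, it holds with $a=400$.
\item For every $\lambda>0$, it requires $a\geq\max\{1/\alpha,\,2/(1-\alpha)\}\geq3$.
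\end{enumerate}
\end{theorem}

Section~\ref{sec:overview} explains the ideas and their sources. Sections~\ref{sec:lower}, \ref{sec:upper} and~\ref{sec:explicit} prove the three theorems in order, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Proof overview}
\label{sec:overview}
We keep the notation of~\cite{larsen}, including bold letters for random variables. A bag is a vector $I\in[m]^n$ of indices, $S(I)$ is the corresponding sequence of samples, and $h_{S(I)}$ is the output of a fixed deterministic ERM algorithm on it. As usual, we assume that the sets and maps involved are measurable. Tied votes count as errors. Our lower bounds produce strict majorities, so nothing depends on this convention.

For a training set $S$, define
\[
A_S(I)=\{x:h_{S(I)}(x)\neq c(x)\},\qquad
B_S(I_1,\dots,I_r)=\bigcup_{j<k}A_S(I_j)\cap A_S(I_k).
\]
The error sets $A_S(I)$ belong to a fixed family of VC-dimension $d$, and $A_S(I)$ contains no point of $S(I)$. The set $B_S(I_1,\dots,I_r)$ is where at least two of the $r$ hypotheses err. For $B\subseteq\Xs$, we write $\Dist(B)$ for its mass and $\#_S(B)$ for the number of indices $i\in[m]$ with $x_i\in B$.

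\paragraph{Larsen's Analysis.}
Larsen first passes from the $t$ random bags to the vote over all $m^n$ bags. He then arranges these bags into buckets that imitate Hanneke's sub-samples and runs Hanneke's induction in each bucket. The buckets overcome an obstacle that he points out: $r$ independent bags together leave out only an $\alpha^r$ fraction of the data, so almost no samples are independent of a large group of hypotheses. We face the same obstacle and cannot afford to lose even a constant factor in passing it.

\paragraph{The Hard Instance.}
Take about $e^{(1-\alpha)M}/30$ points of mass $M/m$ each. A bag has about $(1-\alpha)m$ distinct samples, so it typically sees all these points. With probability of order $e^{(1-\alpha)M}e^{-M}=e^{-\alpha M}$, the training set misses one of them. Most bags then miss that point and no other, which lets their hypotheses make the same mistake. To force the mistake on every ERM, we hide the target concept on points of mass zero. This is the device used against proper learners in~\cite{bhmz}, which in turn builds on coupon collector examples such as~\cite{ao}. Here we use far fewer points than those examples do, so that missing a point is a rare event shared by the bags.

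\paragraph{The Matching Upper Bound.}
For a large constant $r$, the set $B_S(\rI_1,\dots,\rI_r)$ of a random group of $r$ bags covers nearly all the errors of the vote. It also contains few training samples, because two ERMs rarely err together~\cite{ahlz,rz}. If the group left out $\alpha m$ samples, then a set of mass $M/m$ would contain so few of them with probability only about $e^{-\alpha M}$, and we would be done.

We therefore introduce \emph{coupled} bags, for the analysis only. They are copies of one parent bag in which each entry is redrawn with probability $r^{-2}$. Together they leave out almost as much as a single bag does. Typically they may have nearly identical error sets and cover too little. The key step shows that they cover as much as independent bags do with probability at least $e^{-L}$, where $L$ is a small fraction of $M$. For this we sort the error sets into $e^{O(d\ln r)}$ types, and use reverse hypercontractivity~\cite{mos} to show that any likely sequence of types also occurs for coupled bags. A factor $e^{L}$ in the failure probability barely changes the exponent. Our use of this inequality is close in spirit to the strong converse proofs of Liu, van Handel and Verd\'u~\cite{lhv}.

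\section{Bagging loses a factor $e^\lambda$}
\label{sec:lower}
Let $\Xs=\{(N,i):N\geq4,\ 0\leq i\leq N\}$. For each $N$ and each pair $P\subseteq[N]$, the class $\Hyp$ contains the concept $c_{N,P}$ that is $1$ exactly on $(N,0)$ and on the two points $(N,i)$ with $i\in P$. The class shatters $\{(4,1),(4,2)\}$. A shattered triple would be the positive set of a concept, so it would contain some $(N,0)$ and some $(N,i)$ with $i\geq1$. No concept is negative on the former and positive on the latter. Hence the VC-dimension is $2$.

Fix $\lambda$ and $M$, and let $N=\lfloor e^{(1-\alpha)M}/30\rfloor$. Since $(1-\alpha)M\geq8$, we have $N-2\geq e^{(1-\alpha)M}/32$. We abbreviate $(N,i)$ to $i$. Draw a uniform pair $\rP\subseteq[N]$ and let the target be $c_{N,\rP}$. The distribution gives mass $M/m$ to each point of $[N]\setminus\rP$ and all remaining mass to $0$. We take $m\geq NM$, so that $0$ also has mass at least $M/m$.

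Let $\rQ\supseteq\rP$ be the set of points of $[N]$ that occur in no bag. Call a bag \emph{full} if it contains every point of $\{0,\dots,N\}\setminus\rQ$. Let $G$ be the event that $|\rQ|=3$ and at least $4t/5$ bags are full.

\begin{lemma}
\label{lem:full}
If $m$ is large enough in terms of $\lambda$ and $M$, then $\Pr[G]\geq e^{-(\alpha-\alpha^t)M}/66$ for every $t\geq1$.
\end{lemma}

We first deduce the theorem from the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Condition on the indices and the contents of all bags. This determines $\rQ$, the $t$ hypotheses, and whether $G$ occurs. Suppose it does. A concept consistent with a full bag must be $c_{N,P'}$ for a pair $P'\subseteq\rQ$. Some $z\in\rQ$ therefore receives at least $(2/3)(4t/5)>t/2$ positive votes. Fix such a $z$.

The contents of the bags have the same likelihood under all three pairs in $\rQ$, and likelihood zero under every other pair. So $\rP$ is conditionally uniform among these three, and $z\notin\rP$ with probability $1/3$. In that case $z$ has label $-1$ and mass $M/m$, giving $\Loss_\Dist(\rf)\geq M/m$. By Lemma~\ref{lem:full}, this happens with overall probability at least $e^{-(\alpha-\alpha^t)M}/198$. The same bound then holds for some fixed value of $\rP$.
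\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:full}]
Fix $\rP=P$. All $o(1)$ terms refer to $m\to\infty$ and are uniform in $t$. Let $\rU\subseteq[m]$ be the set of indices used by some bag. Since $(1-1/m)^n\to\alpha<1$, we have $\E|\rU|=(1-\alpha^t+o(1))m$. For $y\in[N]\setminus P$, let $F_y$ be the event that $y$ occurs in no bag. By Jensen's inequality,
\[
\Pr[F_y]=\E\,(1-M/m)^{|\rU|}\geq(1-o(1))\,e^{-(1-\alpha^t)M}.
\]

Consider one bag. With probability $1-o(1)$, it has at least $(1-\alpha-1/M)m$ distinct indices. This remains true conditioned on $F_y$, because $\Pr[F_y]\geq e^{-M}/2$. Given $F_y$ and the indices of all bags, the samples indexed by $\rU$ are i.i.d. from $\Dist$ conditioned on differing from $y$. Each of the $N-2$ other points of the support still has mass at least $M/m$. So, given $F_y$, the bag misses one of those points with probability at most
\[
Ne^{1-(1-\alpha)M}+o(1)\leq e/30+o(1)\leq1/10.
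\]
By Markov's inequality, with conditional probability at least $1/2$, at least $4t/5$ bags contain all of them. Then $G$ occurs with $\rQ=P\cup\{y\}$. These outcomes are disjoint for different $y$, and hence
\[
\Pr[G]\geq(1-o(1))\frac{N-2}{2}\,e^{-(1-\alpha^t)M}\geq\frac{1-o(1)}{64}\,e^{-(\alpha-\alpha^t)M}.\qedhere
\]
\end{proof}

\section{Bagging loses no more than $e^\lambda$}
\label{sec:upper}
We now prove Theorem~\ref{thm:upper}. In this section, constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\lambda$. Let $r$ be an even integer, sufficiently large in terms of $\lambda$ and $\eps$, and take $C=r^{10}$. The error never exceeds $1$, so we may assume
\[
r^{10}d\leq M\leq m,\qquad t\geq r^{10}.
\]
Put $w=M/m$ and $\ell=r^8$. We call a training set $S$ \emph{risky} if there is a set $R\subseteq\Xs$ with $\Dist(R)\leq r^3w$ such that independent uniform bags $\rI_1,\dots,\rI_r$ satisfy
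\begin{equation}
\label{eq:risky}
\Pr\left[\Dist\left(R\cap B_S(\rI_1,\dots,\rI_r)\right)\geq(1-2/r)w\right]\geq e^{-M/\ell}.
\end{equation}
The proof has two parts. Large errors are explained by risky training sets, and risky training sets are rare.

\begin{lemma}
\label{lem:reduce}
$\Pr[\Loss_\Dist(\rf)\geq w]\leq4e^{-M}+2\Pr[\rS\text{ is risky}]$.
\end{lemma}

\begin{lemma}
\label{lem:rare}
$\Pr[\rS\text{ is risky}]\leq2\exp(-(\alpha-O(1/r))M)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The two lemmas give $\Pr[\Loss_\Dist(\rf)\geq w]\leq8\exp(-(\alpha-O(1/r))M)$. Since $M\geq r$, the factor $8$ can be absorbed in the $O(1/r)$ term. That term is at most $\eps$ for large enough $r$.
\end{proof}

Both lemmas rely on the following result. Given a family of sets, a \emph{selector on $s$ points} is a map that assigns to each sequence of $s$ points a member of the family containing none of them. We write $\|\cdot\|_q$ for the $L_q$-norm of a random variable.

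\begin{theorem}[Rawal and Zhivotovskiy~{\cite[Proposition 2.2]{rz}}]
\label{thm:rz}
Let $A$ and $A'$ be selectors on $s$ and $s'$ points for a family of VC-dimension at most $d$, and let $\mathcal P$ be a distribution. For independent $\rT\sim\mathcal P^s$ and $\rT'\sim\mathcal P^{s'}$ and every integer $q\geq1$,
\[
\left\|\mathcal P\left(A(\rT)\cap A'(\rT')\right)\right\|_q\leq62400\cdot\frac{d+q}{\min\{s,s'\}}.
\]
\end{theorem}

Their statement has $A=A'$. The version above follows by Cauchy--Schwarz, as shown in the appendix.

\subsection{Reducing to Groups}
We begin with a crude bound, which will supply the set $R$ in the definition of a risky training set.

\begin{lemma}
\label{lem:crude}
For independent uniform bags $\rI,\rI'$ and every integer $q\geq1$, we have $\|\Dist(B_\rS(\rI,\rI'))\|_q=O((d+q)/m)$, where the norm is over both $\rS$ and the bags.
\end{lemma}

This is a direct consequence of Theorem~\ref{thm:rz} and is proved in the appendix. It already implies that a constant number of bags gives the optimal rate up to a constant factor. The rest of the section is needed for the sharp exponent.

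\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Split the first $r(\ell+1)\leq t$ bags into groups $0,\dots,\ell$ of $r$ bags each. Let $\rB_g$ be the set where at least two hypotheses of group $g$ err. Let $F$ be the event that $\Dist(\rB_0\cap\rB_g)\geq(1-2/r)w$ for all $g=1,\dots,\ell$.

Permuting the $t$ bags uniformly at random changes neither their distribution nor the vote. Fix a training set and bags for which the vote errs on a set $W$ with $\Dist(W)\geq w$, and apply such a permutation. At least half of all hypotheses err on any given $x\in W$. Each half of a group thus contains no hypothesis erring on $x$ with probability at most $2^{-r/2}$. It follows that $\E\,\Dist(W\setminus\rB_g)\leq2^{1-r/2}\Dist(W)$. By Markov's inequality and a union bound, all groups satisfy $\Dist(W\setminus\rB_g)\leq\Dist(W)/r$, except with probability $(\ell+1)r2^{1-r/2}\leq1/2$. When they do, $F$ occurs. Hence
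\[
\Pr[\Loss_\Dist(\rf)\geq w]\leq2\Pr[F].
\]

Apply Lemma~\ref{lem:crude} with $q=\lceil M\rceil$ to each pair in group $0$. The triangle inequality gives $\|\Dist(\rB_0)\|_q=O(r^2w)$, so $\Pr[\Dist(\rB_0)>r^3w]\leq(O(1/r))^q\leq e^{-M}$.

Finally, condition on a training set that is not risky and on an outcome of group $0$ with $\Dist(\rB_0)\leq r^3w$. Then~\eqref{eq:risky} fails for $R=\rB_0$. The other $\ell$ groups are independent, so $F$ has conditional probability at most $(e^{-M/\ell})^\ell=e^{-M}$. Altogether, $\Pr[F]\leq2e^{-M}+\Pr[\rS\text{ is risky}]$.
\end{proof}

\subsection{Coupled Bags}
Let $\beta=r^{-2}$. Independently of the training set, draw a uniform parent $\rY\in[m]^n$. Let $\rJ_1,\dots,\rJ_r$ be copies of $\rY$ in which each entry, independently with probability $\beta$, is replaced by a fresh uniform index. Write $\rJ=(\rJ_1,\dots,\rJ_r)$, and let $\rV\subseteq[m]$ be the set of indices that occur in none of the $\rJ_j$. Put $L=2M/r^6$ and note that $L\geq2r^4d$.

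We need three facts. The first says that coupled bags have a fair chance of exposing a risky training set.

\begin{lemma}
\label{lem:transfer}
For every risky $S$, we have $\Pr_{\rJ}[\Dist(B_S(\rJ))\geq(1-3/r)w]\geq e^{-L}$.
\end{lemma}

The second says that they leave out many samples and jointly err on few.

\begin{lemma}
\label{lem:typical}
There are numbers $v=(\alpha-O(1/r))m$ and $K=O(M/r^2)$ such that every $S$ satisfies
\[
\Pr_{\rJ}\left[|\rV|\geq v\text{ and }\#_S(B_S(\rJ))\leq K\right]\geq1-e^{-L}/2.
\]
\end{lemma}

The third is the usual validation argument.

\begin{lemma}
\label{lem:holdout}
Fix any bags $I_1,\dots,I_k$, let $V$ be the set of indices in none of them, and let $\rB=B_\rS(I_1,\dots,I_k)$. For every $\tau>0$,
\[
\E_\rS\exp\left((1-e^{-\tau})|V|\,\Dist(\rB)-\tau\,\#_\rS(\rB)\right)\leq1.
\]
\end{lemma}

\begin{proof}
Condition on the samples with indices outside $V$, which fixes $\rB=B$. The number $\mathbf Z\leq\#_\rS(B)$ of indices $i\in V$ with $\rx_i\in B$ is binomial, and
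\[
\E e^{-\tau\mathbf Z}=\left(1-(1-e^{-\tau})\Dist(B)\right)^{|V|}\leq\exp\left(-(1-e^{-\tau})|V|\,\Dist(B)\right).\qedhere
\]
\end{proof}

We postpone the proofs of the first two facts and show how the three combine.

\begin{proof}[Proof of Lemma~\ref{lem:rare}]
Let $G$ be the event that $\Dist(B_\rS(\rJ))\geq(1-3/r)w$, $|\rV|\geq v$ and $\#_\rS(B_\rS(\rJ))\leq K$. Conditioning on $\rS$ and using Lemmas~\ref{lem:transfer} and~\ref{lem:typical} gives
\[
\Pr[G]\geq\Pr[\rS\text{ is risky}]\cdot e^{-L}/2.
\]
Conditioning instead on $\rJ$, and using Lemma~\ref{lem:holdout} with $\tau=\ln r$ and Markov's inequality, gives
\[
\Pr[G]\leq\exp\left(K\ln r-(1-1/r)(1-3/r)vw\right).
\]
The lemma follows, since $vw=(\alpha-O(1/r))M$ and $L+K\ln r=O(M/r)$.
\end{proof}

\subsection{From Independent to Coupled Bags}
The next inequality is a consequence of the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen~\cite{mos}. What matters for us is that it does not depend on $m$ or $n$. The appendix has a short direct proof.

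\begin{lemma}
\label{lem:reverse}
For all $E_1,\dots,E_r\subseteq[m]^n$ and a uniform bag $\rI$,
\[
\Pr[\rJ_1\in E_1,\dots,\rJ_r\in E_r]\geq\prod_{j=1}^r\Pr[\rI\in E_j]^{1/\beta}.
\]
\end{lemma}

The event in~\eqref{eq:risky} need not be a product set, so we must find a large product set that is close to it. We use Haussler's packing bound~\cite{haussler}: under any distribution and for $0<\xi\leq1$, a family of VC-dimension $d$ has at most $e(d+1)(2e/\xi)^d$ members whose pairwise symmetric differences all have mass greater than $\xi$.

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Let $R$ witness that $S$ is risky, so that $0<\Dist(R)\leq r^3w$. Apply the packing bound to the sets $A_S(I)$, under the distribution $\Dist(\cdot\mid R)$ and with $\xi=1/(2r^5)$. A maximal packing has $H$ members, where $\ln H=O(d\ln r)$. Assign to each bag $I$ a member within distance $\xi$ of $A_S(I)$, and call it the \emph{type} of $I$. Bags $I,J$ of the same type satisfy
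\begin{equation}
\label{eq:type}
\Dist\left(R\cap(A_S(I)\,\triangle\,A_S(J))\right)\leq2\xi\,\Dist(R)\leq w/r^2.
\end{equation}

There are at most $H^r$ sequences of $r$ types. By~\eqref{eq:risky} and the pigeonhole principle, there are type classes $E_1,\dots,E_r$ with
\[
\prod_{j=1}^r\Pr[\rI\in E_j]\geq e^{-M/\ell}H^{-r}
\]
whose product contains a tuple $(I_1,\dots,I_r)$ with $\Dist(R\cap B_S(I_1,\dots,I_r))\geq(1-2/r)w$.

Let $(J_1,\dots,J_r)$ be any tuple in $E_1\times\dots\times E_r$. The sets $B_S(I_1,\dots,I_r)$ and $B_S(J_1,\dots,J_r)$ agree outside $\bigcup_j\left(A_S(I_j)\,\triangle\,A_S(J_j)\right)$. By~\eqref{eq:type}, this union meets $R$ in mass at most $w/r$. Hence $\Dist(B_S(J_1,\dots,J_r))\geq(1-3/r)w$. By Lemma~\ref{lem:reverse}, $\rJ$ is such a tuple with probability at least
\[
\exp\left(-r^2(M/\ell+r\ln H)\right)=\exp\left(-M/r^6-O(r^3d\ln r)\right)\geq e^{-L},
\]
where the last step uses $d\leq M/r^{10}$.
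\end{proof}

\subsection{Typical Coupled Bags}
\begin{proof}[Proof of Lemma~\ref{lem:typical}]
View $\rJ$ as an $r\times n$ array. Its columns are independent, and a given index appears in a given column with probability at most $(1+r\beta)/m$. Thus
\[
\E|\rV|\geq m\left(1-\frac{1+1/r}{m}\right)^n\geq(\alpha-O(1/r))m.
\]
Set $v=\E|\rV|-m/r$. Changing one column changes $|\rV|$ by at most $r$, so McDiarmid's inequality gives $\Pr[|\rV|<v]\leq\exp(-2m^2/(r^4n))$. By a Chernoff bound, a given $\rJ_j$ has fewer than $\beta n/2$ redrawn entries with probability at most $\exp(-n/(8r^2))$. Since $2L\leq4m/r^6$, both of these probabilities are at most $e^{-2L}$.

Now condition on $\rY$ and on the positions of all redrawn entries, and suppose that each bag has at least $\beta n/2$ of them. Consider the family of all sets $\{i\in[m]:h(x_i)\neq c(x_i)\}$ with $h\in\Hyp$, which has VC-dimension at most $d$. As a function of the redrawn entries of $\rJ_j$, the set $\{i:x_i\in A_S(\rJ_j)\}$ is a selector for this family. The redrawn entries of all the bags are independent and uniform in $[m]$. We may therefore apply Theorem~\ref{thm:rz} to the uniform distribution on $[m]$, with $q=\lceil2L\rceil$. By Markov's inequality, each pair $j<k$ satisfies
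\[
\#_S\left(A_S(\rJ_j)\cap A_S(\rJ_k)\right)\leq m\cdot62400e\cdot\frac{d+q}{\beta n/2}=O(r^2L),
\]
except with probability $e^{-2L}$. Summing over the pairs bounds $\#_S(B_S(\rJ))$ by $K=O(r^4L)=O(M/r^2)$. The total failure probability is at most $(1+r+r^2)e^{-2L}\leq e^{-L}/2$.
\end{proof}

\section{The constant $a$}
\label{sec:explicit}
This section proves Theorem~\ref{thm:explicit}. From Section~\ref{sec:upper} it uses only Lemma~\ref{lem:holdout}, which places no restriction on the parameters.

\subsection{An Explicit Upper Bound}
Let $n=m$, and let $p_S(x)=\Pr[x\in A_S(\rI)]$ for a uniform bag $\rI$. We validate pairs of hypotheses on their common out-of-bag samples, as in the second order bounds of Masegosa et al.~\cite{mlis}. The following lemma controls the result of the validation. It is a version of the overlap bound in~\cite{ahlz} with a small constant, and its counting argument resembles the one in~\cite{hs}.

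\begin{lemma}
\label{lem:overlap}
Every training set $S$ satisfies $\sum_{i=1}^mp_S(x_i)^2\leq4d/e$.
\end{lemma}

\begin{proof}
Write $p_i=p_S(x_i)$. A hypothesis errs on $x_i$ only if its bag omits $i$, so $p_i\leq1/e$. Fix $0<s<1$, let $W=\{i:p_i>s\}$, and let $\rT=\{i\in W:x_i\in A_S(\rI)\}$. The event $\rT=T$ requires the bag to omit all of $T$, so it has probability at most $e^{-|T|}$. Hence $\E e^{|\rT|}$ is at most the number of possible values of $\rT$. By Sauer's lemma, that number is at most
\[
\sum_{k\leq d}\binom{|W|}{k}\leq s^{-d}(1+s)^{|W|}\leq s^{-d}e^{s|W|}.
\]
Jensen's inequality gives $\sum_{i\in W}p_i=\E|\rT|\leq d\ln(1/s)+s|W|$, that is, $\sum_i(p_i-s)_+\leq d\ln(1/s)$. Therefore
\[
\sum_ip_i^2=2\int_0^{1/e}\sum_i(p_i-s)_+\,\mathrm ds\leq2d\int_0^{1/e}\ln(1/s)\,\mathrm ds=4d/e.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}, part 1]
We may assume $m>400$. Let $R_S=\{x:p_S(x)\geq1/3\}$. Larsen's reduction to the vote over all bags~\cite[Lemma 1]{larsen} states that for every $S$ and $t\geq18\ln(2m/\delta)$, we have $\Loss_\Dist(\rf)\leq\Dist(R_S)+1/m$ with probability at least $1-\delta/2$ over the bags. It remains to bound $\Dist(R_\rS)$.

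Let $\rI,\rI'$ be independent uniform bags, let $\rV$ be the set of indices in neither, and let $\rB=B_\rS(\rI,\rI')$. Take $\tau=1$ in Lemma~\ref{lem:holdout}, average over the two bags, and move this average into the exponent by Jensen's inequality. By Markov's inequality, with probability at least $1-\delta/2$ over $\rS$,
\begin{equation}
\label{eq:validate}
(1-1/e)\,\E_{\rI,\rI'}\left[|\rV|\,\Dist(\rB)\right]\leq\E_{\rI,\rI'}\left[\#_\rS(\rB)\right]+\ln(2/\delta)\leq4d/e+\ln(2/\delta).
\end{equation}
The second inequality is Lemma~\ref{lem:overlap}. Fix an $S$ satisfying~\eqref{eq:validate}.

Put $\mu=\E|\rV|=m(1-1/m)^{2m}\geq0.134m$. The events $i\in\rV$ are pairwise negatively correlated, so $|\rV|$ has variance at most $\mu$. A point $x\in R_S$ lies in $\rB$ with probability $p_S(x)^2\geq1/9$. By Cauchy--Schwarz and $\mu\geq9$,
\[
\E\left[|\rV|\cdot1\{x\in\rB\}\right]\geq\mu\,p_S(x)^2-\sqrt\mu\,p_S(x)\geq(\mu-3\sqrt\mu)/9.
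\]
Integrate over $R_S$ and put $y=\mu\,\Dist(R_S)$. Since $3\sqrt\mu\,\Dist(R_S)\leq3\sqrt y\leq y/4+9$, we get $\E[|\rV|\,\Dist(\rB)]\geq y/12-1$. Now~\eqref{eq:validate} yields $y\leq19(4d/e+\ln(2/\delta))+12$. Thus, with probability at least $1-\delta$,
\[
\Loss_\Dist(\rf)\leq\frac{y}{0.134m}+\frac1m\leq\frac{209d+142\ln(1/\delta)+189}{m}\leq400\cdot\frac{d+\ln(1/\delta)}{m}.\qedhere
\]
\end{proof}

\subsection{Small Bags Pay for the Dimension}
\begin{proof}[Proof of Theorem~\ref{thm:explicit}, part 2]
Corollary~\ref{cor:main} gives $a\geq1/\alpha$. At least one of $1/\alpha$ and $2/(1-\alpha)$ is at least $3$, so it remains to prove $a\geq2/(1-\alpha)$. We build an ERM that errs on slightly more than half of a rare region, except on the samples it has seen.

Fix an integer $k\geq1$, a number $0<\xi<1$ and a large integer $d_0$. The domain consists of anchor points $z_j$ and disjoint copies $X_j$ of $[0,1]$, for $j\in\mathbb Z_{2k+1}$. Call $W_j=X_j\cup\dots\cup X_{j+k}$ a \emph{window}. The class contains the target $c\equiv-1$ and every concept whose positive set is a window with at most $d_0$ points removed. A shattered set contains no anchor. Label one of its points positively in each $X_j$ that it meets, and label the others negatively. A concept realizing this must remove all the others, so the VC-dimension is at most $d_0+2k+1$.

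Let $b=(1-\xi)d_0/((1-\alpha)(k+1))$. The distribution spreads mass $b/m$ uniformly on each $X_j$ and divides the rest equally among the anchors. A bag is \emph{crowded} if some window contains more than $d_0$ of its distinct points. On a bag that is not crowded and begins with $z_j$, the ERM returns $W_j$ with the points of the bag removed. On all other bags labeled by $c$, it returns $c$.

As $m\to\infty$, the number of distinct points of a bag in a given window converges to a Poisson variable of mean $(1-\xi)d_0$. By Chebyshev's inequality, a bag is crowded with probability at most $(2k+1)/(\xi^2d_0)+o(1)$. Define $\zeta>0$ by $(k+1)/(2k+1)=1/2+3\zeta$. If first $d_0$ and then $m$ are large enough, Markov's inequality shows that with probability at least $9/10$, at most $\zeta t$ bags are crowded.

Each $X_i$ lies in $k+1$ of the $2k+1$ windows, and $t\geq18\ln m$ grows with $m$. Apply the law of large numbers to the training set and then to the bags. For large $m$, with probability at least $9/10$, every $i$ has at least $(1/2+2\zeta)t$ bags that begin with an anchor $z_j$ for which $X_i\subseteq W_j$.

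When both events occur, the vote errs on every point of $\bigcup_iX_i$ outside the training set. So $\Loss_\Dist(\rf)=(2k+1)b/m$ with probability at least $4/5$. Taking $\delta=1/2$ in~\eqref{eq:larsen} now forces
\[
a\,(d_0+2k+1+\ln2)\geq\frac{2k+1}{k+1}\cdot\frac{(1-\xi)d_0}{1-\alpha}.
\]
Let $d_0\to\infty$, and then $\xi\to0$ and $k\to\infty$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
The coefficient of $\ln(1/\delta)/m$ in Larsen's guarantee can be lowered to any number above $e^{\lambda}$, and to no number below it. The limit is set by the out-of-bag fraction of one bag, and neither more bags nor a better ERM can move it. The lower bound takes $m$ large compared to $1/\delta$. We make no claim about the best coefficient when $\delta$ is restricted to be much smaller, for instance exponentially small in $m$.

We have not determined the coefficient of $d/m$. For $\lambda=1$, Theorem~\ref{thm:explicit} places the best $a$ between $3.16$ and $400$, and we do not expect either end to be tight. The exact exponent for a fixed number of bags is also open. Our proofs place it between $\alpha-O(t^{-1/10})$ and $\alpha-\alpha^t$. Coupling the bags costs a small multiple of $M$ in the exponent, so an exact answer for fixed $t$ seems to call for another idea.

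\appendix
\section{Deferred Proofs}

\begin{proof}[Theorem~\ref{thm:rz} for two different selectors]
For $x=(x_1,\dots,x_q)$, let $\pi(x)=\Pr[x_1,\dots,x_q\in A(\rT)]$, and define $\pi'$ likewise from $A'$. For $\rx\sim\mathcal P^q$, Fubini's theorem and Cauchy--Schwarz give
\[
\E\left[\mathcal P(A(\rT)\cap A'(\rT'))^q\right]=\E[\pi(\rx)\pi'(\rx)]\leq\sqrt{\E[\pi(\rx)^2]\,\E[\pi'(\rx)^2]}.
\]
By the same identity, each factor under the root is the $q$-th moment for one selector on two independent samples. That is the case proved in~\cite{rz}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:crude}]
Call an index \emph{private} to a bag if it occurs in that bag and not in the other. Recall that $m\geq r^{10}$ is large. Each bag has $(\alpha(1-\alpha)+o(1))m$ private indices in expectation. By McDiarmid's inequality, both have at least $\alpha(1-\alpha)m/2$, except with probability $2e^{-\Omega(m)}$. Fix such bags and the samples at their common indices. The two error sets are then selectors applied to independent i.i.d. samples from $\Dist$, namely those at the private indices. Theorem~\ref{thm:rz} and the triangle inequality give
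\[
\|\Dist(B_\rS(\rI,\rI'))\|_q\leq O((d+q)/m)+2e^{-\Omega(m/q)}.
\]
The last term is $O(q/m)$, since $e^{-z}\leq1/z$ for $z>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reverse}]
For $\phi:[m]^n\to(0,\infty)$, let $\mathcal T\phi(y)=\E[\phi(\rJ_1)\mid\rY=y]$. With expectations under the uniform distribution, we claim that
\begin{equation}
\label{eq:reverse}
\E\ln\mathcal T\phi\geq\beta^{-1}\ln\E\phi^\beta.
\end{equation}

First let $n=1$. By scaling we may assume $\E\phi=1$, so that $\mathcal T\phi=(1-\beta)\phi+\beta$. For $x>0$, put $u=(1-\beta)x+\beta$ and
\[
\psi(x)=\ln u-(x^\beta-1)/\beta+\beta(x-1),\qquad\text{so that}\qquad\psi'(x)=(1-\beta)/u+\beta-x^{\beta-1}.
\]
If $x\geq1$, then $u\leq x$, and the weighted AM--GM inequality gives $(1-\beta)/u+\beta\geq u^{\beta-1}\geq x^{\beta-1}$. If $x\leq1$, it gives $x^{1-\beta}\leq u\leq1$, whence $x^{\beta-1}\geq1/u\geq(1-\beta)/u+\beta$. So $\psi$ is minimized at $1$, where it is $0$. Taking the expectation of $\psi(\phi)\geq0$ gives $\E\ln\mathcal T\phi\geq(\E\phi^\beta-1)/\beta\geq\beta^{-1}\ln\E\phi^\beta$.

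For $n>1$, let $F(z,y')$ be the result of applying the operator in $n-1$ dimensions to $\phi(z,\cdot)$ and evaluating at $y'$. We use, in order, the case $n=1$ in the first coordinate, the convexity of $g\mapsto\ln\E_ze^{g(z)}$, and induction:
\[
\beta\,\E\ln\mathcal T\phi\geq\E_{y'}\ln\E_zF(z,y')^\beta\geq\ln\E_z\exp\left(\beta\,\E_{y'}\ln F(z,y')\right)\geq\ln\E\phi^\beta.
\]
This proves~\eqref{eq:reverse}.

The lemma is trivial if some $E_j$ is empty. Otherwise $\mathcal T1_{E_j}$ is positive everywhere, and~\eqref{eq:reverse} extends to $\phi=1_{E_j}$ by continuity. The bags are independent given $\rY$, so Jensen's inequality gives
\[
\Pr[\rJ_1\in E_1,\dots,\rJ_r\in E_r]=\E\prod_j\mathcal T1_{E_j}\geq\exp\Big(\sum_j\E\ln\mathcal T1_{E_j}\Big)\geq\prod_j\Pr[\rI\in E_j]^{1/\beta}.\qedhere
\]
\end{proof}

\end{document}
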